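# Persistence of Long Periods in Perturbed Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ergodic zero-sum stochastic game with $n$ states, the finite-horizon values, taken up to an additive constant, approach a periodic orbit of the Shapley operator. A generic state-dependent perturbation of the payments is known to make the bias unique. We ask whether it also brings the period down to at most $n$, as it does with one player. The answer is negative. For every $n\geq5$, we construct an ergodic deterministic game whose values have period at least $2^{n-2\sqrt n}$ for every state-dependent perturbation in the unit ball, whereas no period can exceed $2^n$. For infinitely many $n$, periods of at least $2^{n^{1/10}}$ persist even if each state is controlled by a single player. In contrast, if the perturbation also depends on the action of the player who moves first, then generically all periods are at most $n$, provided that the action spaces of this player are finite, or compact with continuous data.

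## I. INTRODUCTION

Our subject is the long-run behavior of the values $v^k$ of a zero-sum stochastic game with $n$ states, played in horizon $k$. They are computed by value iteration, $v^k=T^k(0)$, where $T:\mathbb R^n\to\mathbb R^n$ is the Shapley operator. Suppose that the *ergodic equation*
$$T(u)=\lambda e+u,\qquad e=(1,\dots,1), \tag{1}$$
has a solution, in which case $u$ is called a *bias*. Then $v^k-k\lambda e$ approaches a periodic orbit [1], [2]. Lemmens and Scheutzow [3] proved that its period is at most $\binom{n}{\lfloor n/2\rfloor}$, a bound attained by examples of Gunawardena and Sparrow, see [4].

The periodic points include the biases, and these are simple for generic payments. Call the game *ergodic* if (1) is solvable for all the operators $g+T$ with $g\in\mathbb R^n$. Hochart [5] showed that in an ergodic game, $g+T$ has a unique bias, up to an additive constant, for generic $g$. Finite games with perfect information were treated by Akian, Gaubert and Hochart [6]. Related uniqueness properties, for random weights on all the edges of a deterministic game, underlie the smoothed analysis of policy iteration and of averaged value iteration by Loff and Skomra [7].

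It is natural to ask what these perturbations do to the other periodic points. In the one-player theory of Akian and Gaubert [8], a period larger than $n$ requires several critical classes with the same mean payoff, and this coincidence is also what produces several biases. One may therefore expect the periods of $g+T$ to be at most $n$ for generic $g$. To our knowledge, this question has not been considered for two players.

We first observe that some periods do disappear, for instance the primes larger than $n$. We then show that the expectation is nevertheless false. On a bounded set, any Shapley operator on $\mathbb R^m$ can be simulated with $m+O(\sqrt m)$ states in a way that cancels small perturbations exactly. It follows that the largest period surviving on a set of perturbations of positive measure is $2^{n-O(\sqrt n)}$, which has the same exponential rate as the bound of [3]. A second construction gives persistent superpolynomial periods in turn-based deterministic games. Finally, we recover the bound $n$ for generic perturbations that depend on the state and on the action of the first player, when that player has finite action spaces, or compact ones with continuous data. The action spaces of the other player are arbitrary.

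## II. PRELIMINARIES ON PERIODIC POINTS

### A. Definitions

A *Shapley operator* is a map $T:\mathbb R^n\to\mathbb R^n$ that preserves the coordinatewise order and satisfies $T(x+\alpha e)=T(x)+\alpha e$ for $\alpha\in\mathbb R$. The operator of a game has the form
$$T_i(x)=\inf_{a\in A_i}T_i^a(x),\qquad T_i^a(x)=\sup_{b\in B_{i,a}}\big(r_i^{ab}+P_i^{ab}x\big). \tag{2}$$
Here Player MIN chooses $a$, Player MAX chooses $b$, MIN pays $r_i^{ab}$, and the stochastic row vector $P_i^{ab}$ is the law of the next state. The operator $g+T$ corresponds to an additional payment $g_i$ in state $i$.

We write $\wedge$ and $\vee$ for min and max, and $\mathbb Z_p$ for $\mathbb Z/p\mathbb Z$. We call $T$ *deterministic* if its coordinates are finite expressions built from the variables using $\wedge$, $\vee$ and the addition of constants. By distributivity, this means that (2) holds with finite action spaces and deterministic transitions. Such an operator is *turn-based* if each coordinate uses only $\wedge$ or only $\vee$.

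Every Shapley operator is nonexpansive in the sup-norm $\|\cdot\|$ and in Hilbert's seminorm $\|x\|_{\mathrm H}=\max_i x_i-\min_i x_i$. It induces a map $[T]$ on $\mathbb{TP}^n=\mathbb R^n/\mathbb Re$. The *periods* of $T$ are the least periods of the periodic points of $[T]$.

If $T^p(x)=x+p\lambda e$, then $x$ is a periodic point of $f=T-\lambda e$, and (1) has a solution with this $\lambda$. Indeed, the iterates under $f$ of $\bigvee_t f^t(x)$ are nondecreasing and bounded, so they converge to a fixed point. The scalar $\lambda$ in (1) is unique, since $T^k(0)/k\to\lambda e$.

We shall use two known results.

* If $\{x\mid\|T(x)-x\|\leq\rho\}$ is bounded in Hilbert's seminorm for every $\rho$, then $T$ is ergodic [5, Th. 9].
* If (1) is solvable, then every orbit of $T-\lambda e$ converges to a periodic orbit, whose period is at most $\binom n{\lfloor n/2\rfloor}$ [1]–[3].

### B. Periods That Do Not Persist

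The Jacobian of a Shapley operator, where it exists, is a stochastic matrix. We say that $g$ is *regular* for $T$ if, at every bias of $g+T$, the map $T$ is differentiable and its Jacobian has a single final class. The next lemma is a standard argument of Sard type.

**Lemma 1.** *Almost every $g\in\mathbb R^n$ is regular for $T$.*

*Proof.* A vector $u$ is a bias of $g+T$ if and only if the Lipschitz map $\mathrm{Id}-[T]$ sends $[u]$ to $[g]$. By Rademacher's theorem and the area formula [9], the points where this map has no derivative, or a singular one, have a null image. If $[g]$ is outside this image, the Jacobian $P$ exists at each bias, and $Pv=v$ implies $v\in\mathbb Re$. Hence $P$ has a single final class. ∎

Let $P$ be such a matrix, and let $d\leq n$ be its *cyclicity*, the greatest common divisor of the lengths of the circuits in its final class. Call a nonempty set $\mathcal K\subset\mathbb Z_p\times\{1,\dots,n\}$ *$P$-closed* if $(t+1,i)\in\mathcal K$ and $P_{ii'}>0$ imply $(t,i')\in\mathcal K$. Fix a state $j$ in the final class. It is accessible from every state, and $(P^{kd})_{jj}>0$ for all large $k$. Thus, for every $P$-closed set $\mathcal K$, there is $t$ such that
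$$(t+kd,j)\in\mathcal K\quad\text{for all }k\in\mathbb Z. \tag{3}$$

**Proposition 2.** *Let $T$ be a Shapley operator on $\mathbb R^n$. For almost every $g$, every period $p>1$ of $g+T$ has a prime factor at most $n$.*

*Proof.* Let $g$ be regular, let $(x^t)_{t\in\mathbb Z_p}$ be an orbit of $f=g+T-\lambda e$, and let $u$ be a bias, with Jacobian $P$ of cyclicity $d$. The number $\mu=\max_i(x^t-u)_i$ is nonincreasing and periodic in $t$, hence constant.

Suppose that $x_i^{t+1}-u_i=\mu$. By monotonicity, $f_i$ is constant on the segment from $x^t$ to $u+\mu e$. Differentiating at the latter point gives $P_i(x^t-u)=\mu$. So the set of pairs $(t,i)$ attaining the maximum is $P$-closed. The same holds for the minimum.

If $p$ and $d$ are coprime, these two sets meet, by (3). Then $x^t-u\in\mathbb Re$, and $p=1$. ∎

## III. PERSISTENCE OF PERIODIC ORBITS

### A. A Simulation That Cancels Perturbations

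The main result of this section embeds an arbitrary Shapley operator in a slightly larger one, on which small perturbations have no effect after $n$ stages, apart from an additive constant.

**Theorem 3.** *Let $n\geq5$ and $m=n-\lceil2\sqrt{n-1}\,\rceil$. Let $S$ be a Shapley operator on $\mathbb R^m$ and let $\rho>0$. There exist an ergodic Shapley operator $T$ on $\mathbb R^n$ and a map $z:\mathbb R^m\to\mathbb R^n$, which inserts $n-m$ constant coordinates, such that*
$$(g+T)^n(z(y))=z(S(y))+\Big(\sum_i g_i\Big)e \tag{4}$$
*whenever $\|y\|\leq\rho$ and $\|g\|\leq1$. If $S$ is deterministic, so is $T$.*

The idea is to rotate the coordinates around a cycle. After a full turn, they have all collected the same payment $\sum_i g_i$, and $S$ is applied only at that moment. Some coordinates are reserved so that a monotone map can recognize this moment. Their positions form a difference system of sets, a device from code synchronization [10].

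*Proof.* Index the states by $\mathbb Z_n$. Put $\alpha=\lfloor(n-m)/2\rfloor$ and $\beta=\lceil(n-m)/2\rceil$, so that $\alpha\beta=\lfloor (n-m)^2/4\rfloor\geq n-1$. The sets
$$U=\{0,-1,\dots,1-\alpha\},\qquad D=\{(1+j\alpha)\wedge(n-\alpha)\mid0\leq j<\beta\}$$
are disjoint and satisfy
$$D-U=\mathbb Z_n\setminus\{0\}. \tag{5}$$
Enlarge $D$ outside $U$, if necessary, so that $|D|=\beta$. The complement $M$ of $U\cup D$ has $m\geq1$ elements, and we identify $\mathbb R^M$ with $\mathbb R^m$.

Let $K=\rho+\|S(0)\|+2n$. Let $z(y)$ be equal to $2K$ on $U$, to $-2K$ on $D$, and to $y$ on $M$. For $i\in M$, define
$$\Psi_i(x)=\Big(S_i(x_M)\wedge\big(\min_{j\in U}x_j-K\big)\Big)\vee\Big(x_i\wedge\big(\max_{j\in D}x_j+K\big)\Big),$$
$$\Phi_i(x)=(x_i-2K)\vee\big(\Psi_i(x)\wedge(x_i+2K)\big).$$
For $i\notin M$, let $\Phi_i(x)=x_i$. Set $T=\theta\circ\Phi$, where $(\theta x)_i=x_{i-1}$. This is a Shapley operator, deterministic if $S$ is. Since $\|T(x)-\theta x\|\leq2K$, a bound on $\|T(x)-x\|$ bounds all the differences $x_{i-1}-x_i$. Hence $T$ is ergodic.

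Let $\|y\|\leq\rho$. Both $y$ and $S(y)$ have norm at most $K$, so
$$\Psi_i(z(y))=(S_i(y)\wedge K)\vee(y_i\wedge(-K))=S_i(y),$$
and $\Phi(z(y))=z(S(y))$. This is the case $k=1$ of the identity
$$(g+T)^k(z(y))=\theta^kz(S(y))+\sum_{j=0}^{k-1}\theta^jg,\qquad1\leq k\leq n. \tag{6}$$

Suppose that (6) holds for some $k<n$, and denote its right-hand side by $x$. Then $\|x\|\leq2K+n$. By (5), the set $U-k$ meets $D$, and $D-k$ meets $U$. Therefore
$$\min_{j\in U}x_j\leq-2K+n,\qquad\max_{j\in D}x_j\geq2K-n. \tag{7}$$
As $K\geq2n$, every $x_i$ lies between $\min_Ux-K$ and $\max_Dx+K$. Thus $\Psi_i(x)=x_i$ for $i\in M$, and $T(x)=\theta x$. This proves (6) by induction. The case $k=n$ is (4). ∎

### B. Exponential Periods

Applying Theorem 3 to the classical examples with long periods answers the question of the introduction.

**Corollary 4.** *Let $n\geq5$, $m=n-\lceil2\sqrt{n-1}\,\rceil$ and $1\leq q\leq\binom m{\lfloor m/2\rfloor}$. There is an ergodic deterministic operator $T$ on $\mathbb R^n$ such that, for every $\|g\|\leq1$, the values $(g+T)^k(0)$ have least period $nq$ in $\mathbb{TP}^n$. For the largest $q$, this period is at least $2^{n-2\sqrt n}$.*

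*Proof.* We use the antichain construction of Gunawardena and Sparrow. Choose distinct sets $Y_t\subset\{1,\dots,m\}$, $t\in\mathbb Z_q$, of cardinality $\lceil m/2\rceil$, and put
$$S_i(y)=\min_j y_j\ \vee\bigvee_{t:\ i\in Y_{t+1}}\ \min_{j\in Y_t}y_j.$$
Then $S$ maps the indicator vector $\mathbf 1_{Y_t}$ to $\mathbf 1_{Y_{t+1}}$.

Apply Theorem 3 with $\rho=1$, and let $\bar z=z(\mathbf 1_{Y_0})$. By (7), the orbit of $[\bar z]$ can return to $[\bar z]$ only at multiples of $n$. By (4), it does so exactly at the multiples of $nq$. Replacing $T$ by $x\mapsto T(x+\bar z)-\bar z$ moves the initial point to $0$.

Finally, $m\leq n-4$ gives $n\geq4\sqrt m$. Hence
$$n\binom m{\lfloor m/2\rfloor}\geq\frac{n\,2^m}{2\sqrt m}\geq2^{m+1}\geq2^{n-2\sqrt n}.\qquad∎$$

**Example 5.** For $n=7$, we have $U=\{0,6\}$, $D=\{1,3,5\}$ and $M=\{2,4\}$. Let $S$ exchange the two coordinates and let $\rho=1$, so that $K=15$. The players have a choice only in states $3$ and $5$. For every $\|g\|\leq1$, the point
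$$(30,-30,1,-30,0,-30,30)$$
has period $14$ under $[g+T]$. By [5, Th. 11], the bias is nevertheless unique, up to an additive constant, for generic $g$.

## IV. THE CASE OF TURN-BASED GAMES

In the previous games, both players move within one stage, and their intermediate positions receive no perturbation. We now show that long periods can persist without this feature, in games played on a graph in which every vertex is perturbed.

**Theorem 6.** *For infinitely many $n$, there is an ergodic turn-based deterministic operator $T$ on $\mathbb R^n$ such that, for every $\|g\|\leq1$, the values $(g+T)^k(0)$ converge in $\mathbb{TP}^n$ to an orbit of period at least $2^{n^{1/10}}$.*

The coordinates again rotate around a cycle. Additional moves carry certain values along routes that visit every state of the cycle exactly $q$ times, for several primes $q$. All these routes collect the same mean perturbation.

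### A. Choice of the Parameters

Let $Q$ be a large integer. Let $\mathcal J$ be the disjoint union of the groups $\mathbb Z_{8q}$, called *blocks*, over the primes $5\leq q\leq Q$. For $j\in\mathcal J$, expressions such as $j+3$ are computed in the block of $j$. Note that $j\mapsto j+3$ permutes each block cyclically.

Put $R=|\mathcal J|$ and $N=16R^5$. Divide $\mathbb Z_N$ into eight consecutive intervals of equal length, called *sectors* and numbered modulo $8$. Given elements $c_j,w_j\in\mathbb Z_N$ for $j\in\mathcal J$, write
$$k_j=c_j-c_{j-2},\quad E=\{\pm k_j\mid j\in\mathcal J\},\quad E_0=E\cup\{0\},\quad W=\{w_j\mid j\in\mathcal J\}.$$

**Lemma 7.** *For $Q$ large enough, one can choose these elements and two sets $U,D\subset\mathbb Z_N$ so that:*

1. *$c_j$ lies in sector $j$ and has the parity of $j$, and $c_j-c_{j'}\notin\{0,1\}$ for $j\neq j'$;*
2. *the $w_j$ are distinct, and $w_{j'}-w_{j''}=k_j$ if and only if $(j',j'')=(j,j-3)$;*
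3. *$U$, $D$ and $W$ are pairwise disjoint, none of them meets $(U\cup D)+E$, and $U-D$ contains $\mathbb Z_N\setminus E_0$.*

*Proof.* Choose each $c_j$ uniformly among the $N/16$ elements of the required sector and parity. In each block, choose one $w_j$ uniformly in $\mathbb Z_N$. All these choices are independent. Define the other $w_j$ by $w_j=w_{j-3}+k_j$, which is consistent because the $k_j$ of a block sum to zero.

The first two properties can fail only through one of at most $4R^3$ congruences. We claim that each has probability at most $32/N$. This is clear for those of the first property, and when $j'$ and $j''$ lie in different blocks.

Otherwise, $w_{j'}-w_{j''}=\sum_{i\in J}k_i$, where $J=\{j''+3,j''+6,\dots,j'\}$ is a proper subset of a block, empty if $j'=j''$. The congruence then reads
$$\sum_i\gamma_ik_i=\sum_i(\gamma_i-\gamma_{i+2})c_i=0,$$
where either $\gamma=\mathbf 1_J$ with $J\neq\emptyset$, or $\gamma=\mathbf 1_J-\mathbf 1_{\{j\}}$ with $J\neq\{j\}$. All the coefficients of the $c_i$ vanish only if $\gamma$ is constant on each parity class of each block. But $\gamma$ either takes the value $-1$ exactly once, or is the indicator of a nonempty proper subset of a block whose numbers of even and odd elements differ by at most two. So some $c_i$ has coefficient $\pm1$ or $\pm2$, which proves the claim. As $128R^3<N$, we can fix a choice satisfying the first two properties. In particular, $0\notin E$.

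Let $\nu=|E_0|\leq3R$. Independently give each element of $\mathbb Z_N$ the mark $+$ with probability $1/(8\nu)$, the mark $-$ with the same probability, and no mark otherwise. Let $U$ (resp. $D$) consist of the elements $s\notin W+E_0$ marked $+$ (resp. $-$) such that $s+E$ carries no mark. The disjointness assertions then hold.

Fix $\ell\notin E_0$. There are at least $N/2$ elements $s$ with $s,s+\ell\notin W+E_0$. For each of them, the event $\{s\in D,\ s+\ell\in U\}$ has probability at least $1/(128\nu^2)$. It depends only on the marks in $s+(E_0\cup(\ell+E_0))$, a set that meets at most $4\nu^2$ of its translates. We can therefore select at least $N/(8\nu^2)$ independent such events. The probability that some $\ell\notin E_0$ is missing from $U-D$ is thus at most $N\exp(-N/(1024\nu^4))$, which tends to $0$ as $Q\to\infty$. ∎

Since $E_0$ is symmetric, $D-U$ also contains $\mathbb Z_N\setminus E_0$.

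### B. Construction of the Game

The states are the elements of $\mathbb Z_N$ and one further state $\omega_j$ for each $j\in\mathcal J$, so that $n=N+R$. The even elements of $\mathbb Z_N$ belong to MIN and the odd ones to MAX. We set $T_i(x)=x_{i-1}$ on $\mathbb Z_N$, except at the states $c_j$ and $c_j+1$. For even $j$, let
$$\begin{aligned}
T_{c_j}(x)&=x_{c_j-1}\wedge(x_{\omega_j}+1),\\
T_{c_j+1}(x)&=x_{c_j}\vee(x_{c_{j-2}}-6),\\
T_{\omega_j}(x)&=\max_{s\in D}x_{s+c_j-w_j-2}.
\end{aligned}$$
For odd $j$, exchange min and max, replace $D$ by $U$, and replace the payments $+1$ and $-6$ by $-1$ and $+6$. Lastly, give the owner of every state an additional move to state $0$, at a cost of $12$. That is, replace $T_i(x)$ by $T_i(x)\vee(x_0-12)$ for MAX, and by $T_i(x)\wedge(x_0+12)$ for MIN.

This game is ergodic. Indeed, suppose that $\|T(x)-x\|\leq\rho$. At a state of MAX we have $x_i\geq x_0-12-\rho$. At a state of MIN we have $x_i\geq x_{i'}-12-\rho$, where $i'$ is an optimal successor. Every move from $\mathbb Z_N$ leads to $0$ or to a state of the other player, so MIN reaches $0$ or a state of MAX within two moves. Hence $x_i\geq x_0-3(12+\rho)$ for all $i$. The upper bound is dual.

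### C. Proof of Theorem 6

We follow the rotation by saying that *slot* $s\in\mathbb Z_N$ is at state $s+t$ at time $t$. The slots $w_j$ are called *registers*, and those outside $U\cup D\cup W$ are called *neutral*. The register $w_j$ is *busy* while it is at one of the states $c_j+1,\dots,c_{j+1}$. These states lie in sectors $j$ and $j+1$.

When $w_j$ is at $c_{j+1}$, the register $w_{j+3}=w_j+k_{j+3}$ is at $c_{j+3}$, so it becomes busy at the next step. The busy intervals therefore concatenate into disjoint *threads*, each covering the whole time axis. In the block $\mathbb Z_{8q}$, the points $c_j$ wind $q$ times around $\mathbb Z_N$. A thread thus passes through the whole block in exactly $qN$ steps, and it uses one out of every $q$ busy intervals of each register.

Define an initial vector $z$, equal to $5$ on $U$, to $-5$ on $D$, and to $0$ on the neutral slots. For even $j$, let $z_{\omega_j}=5$, and let $z_{w_j}$ be $-3$ if $w_j$ is busy at time $0$, and $-4$ otherwise. For odd $j$, take the opposite values. Finally, distinguish one thread in each block, and add $1/2$ to the register it occupies at time $0$.

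Let $\|g\|\leq\varepsilon$, with $\varepsilon$ small. The constants in $O(\varepsilon)$ below depend on the game but not on time. After subtracting a multiple of $e$ from $g$, we have $\sum_{i\in\mathbb Z_N}g_i=0$. We can then write $g_i=u_i-u_{i-1}$ on $\mathbb Z_N$, with $u=O(\varepsilon)$. Put $x^t=(g+T)^t(z)$, and call
$$y_s^t=x^t_{s+t}-u_{s+t}$$
the *content* of slot $s$.

Disregard for a moment the moves of cost $12$. The content of $s$ can then change only when $s$ enters a state $c_j$ or $c_j+1$. For even $j$, the two updates are, respectively,
$$y_s^t=y_s^{t-1}\wedge\Big(1+\max_{s'\in D}y^{t-2}_{s'+s-w_j}+O(\varepsilon)\Big), \tag{8}$$
$$y_s^t=y_s^{t-1}\vee\big(y^{t-1}_{s-k_j}-6+u_{c_{j-2}}-u_{c_j}\big). \tag{9}$$
At $t=1$, the second term of (8) is replaced by $6+O(\varepsilon)$. The updates for odd $j$ are dual. They all keep the contents in $[-11/2,11/2]$. Thus $\|x^t\|\leq11/2+O(\varepsilon)$, and the moves of cost $12$ are indeed never optimal.

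We prove the following assertions together, by induction on time.

* (a) Slots outside $W$ keep their initial content.
* (b) The content of a register is constant during each busy interval.
* (c) If $w_j$ becomes busy at time $t\geq1$, then
$$y^t_{w_j}=y^{t-1}_{w_{j-3}}-6(-1)^j+u_{c_{j-2}}-u_{c_j}.$$

The increments in (c) sum to zero over a block. Hence, as long as (b) and (c) hold, the content of a busy register $w_j$ is
$$-3(-1)^j+O(\varepsilon), \tag{10}$$
with an additional $1/2$ on the distinguished thread, and the error does not grow with time.

Consider the update (8). There are three cases.

* If $s-w_j\notin E_0$, then $D+s-w_j$ meets $U$. The second term is at least $6-O(\varepsilon)$, and nothing changes.
* If $s-w_j\in E$, then $D+s-w_j$ consists of neutral slots, and the second term is $1+O(\varepsilon)$. By Lemma 7, either $s$ is neutral, and is unaffected, or $s=w_{j\pm3}$. These two registers are not busy in sector $j$.
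* If $s=w_j$, then this register is not busy, and its content becomes at most $-4+O(\varepsilon)$.

If $w_j$ is at $c_j$ at time $0$ or $1$, the last bound holds by the choice of $z$.

Now consider (9). Its second term is at most $-1/2+O(\varepsilon)$, so neutral slots are unaffected. If $s\in U\cup D\cup W$ and $s\neq w_j$, then $s-k_j$ is neutral by Lemma 7. The second term is then $-6+O(\varepsilon)$, and nothing changes. If $s=w_j$, then $s-k_j=w_{j-3}$ is busy at time $t-1$. By (10), the second term is at least $-3-O(\varepsilon)$, while the first is at most $-4+O(\varepsilon)$. This gives (c).

For odd $j$ the argument is dual, the last comparison being between $7/2+O(\varepsilon)$ and $4-O(\varepsilon)$. This completes the induction.

The bounded orbit $(x^t)$ converges to a periodic orbit, say of period $p$. Observe a register of the block $\mathbb Z_{8q}$ every $N$ steps, when it becomes busy. By (10), the additional $1/2$ appears exactly once every $q$ observations. Since $x^{t+pN}-x^t\to0$, it follows that $q$ divides $p$.

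So $p$ is a multiple of all the primes between $5$ and $Q$. Chebyshev's estimates give $\log p\geq\kappa Q$ for some $\kappa>0$, and $R=O(Q^2/\log Q)$. Hence $n^{1/10}=o(Q)$, and $p\geq2^{n^{1/10}}$ for large $Q$. The operator $x\mapsto\varepsilon^{-1}(T(z+\varepsilon x)-z)$ has the required properties. ∎

## V. ACTION-DEPENDENT PERTURBATIONS

Both constructions use different plays that visit the states with the same frequencies. A state-dependent perturbation cannot separate such plays. We now show that perturbing the actions of the first player is enough to remove all periods larger than $n$, even with stochastic transitions.

Consider a game (2), not necessarily ergodic. Assume that each $A_i$ is a compact metric space, and that $T_i^a(x)$ is finite and continuous in $a$ for every $x$. For $h\in\mathcal C=\prod_iC(A_i)$, equipped with the sup-norm, put
$$T_i^h(x)=\min_{a\in A_i}\big(h_i(a)+T_i^a(x)\big).$$

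**Theorem 8.** *For every $h$ in a residual subset of $\mathcal C$, all the periods of $T^h$ are at most $n$. If the sets $A_i$ are finite, this also holds for Lebesgue almost every $h$.*

The bound is attained by every perturbation of the cyclic shift. When the $A_i$ are singletons, we obtain the one-player statement for state-dependent perturbations. The proof combines the subgradient approach of [8] with a countable decomposition in the manner of Zajíček [11].

### A. Finite Action Spaces

For a policy $\sigma\in\prod_iA_i$, let $T^{h,\sigma}$ be the convex Shapley operator with coordinates $h_i(\sigma_i)+T_i^{\sigma_i}$. By Lemma 1 and Fubini's theorem, there is a Borel null set $\mathcal N\subset\mathcal C$ outside which $(h_i(\sigma_i))_i$ is regular for $T^{0,\sigma}$, for every $\sigma$.

Fix $p>n$, a policy $\sigma$, a rational $\delta>0$, and rational vectors $(\xi^t)_{t\in\mathbb Z_p}$. Let $G$ be the set of those $h$ for which there exist $\lambda$, $u$ and $(x^t)_{t\in\mathbb Z_p}$ with
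$$T^h(u)=T^{h,\sigma}(u)=\lambda e+u,\qquad T^h(x^t)=\lambda e+x^{t+1},$$
$$\|x^t-\xi^t\|\leq\delta,\qquad\max_i(x^0-x^k)_i\geq5\delta\quad(1\leq k\leq n).$$
This set is the projection of a closed subset of a finite-dimensional space, so it is Borel.

On an orbit of period $p>n$, the inequality $x^0\leq x^k$ is impossible for $1\leq k\leq n$, since it would give $x^0\leq x^k\leq\dots\leq x^{pk}=x^0$. Hence the countably many sets $G$ cover all the $h$ admitting a period larger than $n$.

Let $\varphi_i(a)$ be $0$ if $a=\sigma_i$, and $1$ otherwise. We claim that
$$h\in G\setminus\mathcal N,\ \varepsilon>0\quad\Longrightarrow\quad h'=h+\varepsilon\varphi\notin G. \tag{11}$$
This implies that $G$ is null. Indeed, $G\setminus\mathcal N$ is then empty if $\varphi=0$, and otherwise it meets each line parallel to $\varphi$ at most once.

Suppose that (11) fails, and let $\lambda,u,(x^t)$ be associated with $h$. Put $F=T^{h,\sigma}$, and let $P$ be its Jacobian at $u$, with cyclicity $d\leq n$. Since $T^h\leq T^{h'}\leq F$, we also have $T^{h'}(u)=\lambda e+u$. So the orbit $(\tilde x^t)$ associated with $h'$ has the same constant $\lambda$. Set $y^t=\tilde x^{t+d}$.

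As $T^h\leq T^{h'}$, the number $\Delta=\max_i(x^t-y^t)_i$ is nonincreasing in $t$, hence constant. Let $\mathcal I$ be the set of pairs $(t,i)$ attaining it. From $\|y^t-x^{t+d}\|\leq2\delta$ we get $\Delta\geq3\delta$, and then
$$x_i^t>x_i^{t+d}\quad\text{for all }(t,i)\in\mathcal I. \tag{12}$$

Let $(t+1,i)\in\mathcal I$. Choose an action $a$ attaining the minimum in $T_i^{h'}(y^t)$, and a subgradient $\pi=\pi^{t,i}$ of $T_i^a$ at $x^t$. The vector $\pi$ is stochastic, and
$$\Delta\leq T_i^a(x^t)-T_i^a(y^t)-\varepsilon\varphi_i(a)\leq\pi(x^t-y^t)-\varepsilon\varphi_i(a)\leq\Delta.$$
Equality holds throughout. Therefore $a=\sigma_i$, we have $F_i(x^t)=\lambda+x_i^{t+1}$, and $\pi_j>0$ implies $(t,j)\in\mathcal I$. The vectors $\pi^{t,i}$ thus define a Markov chain on $\mathcal I$, moving from $(t+1,i)$ to $(t,j)$. Moreover, the subgradient inequality
$$F_i(u)\geq F_i(x^t)+\pi^{t,i}(u-x^t) \tag{13}$$
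can be rewritten as $x_i^{t+1}-u_i\leq\pi^{t,i}(x^t-u)$.

Let $\mathcal K$ be a final class of this chain. By the maximum principle, $x_i^t-u_i$ is constant on $\mathcal K$. So (13) is an equality whenever $(t+1,i)\in\mathcal K$. Then $\pi^{t,i}$ is also a subgradient of $F_i$ at $u$, which means that $\pi^{t,i}=P_i$. Hence $\mathcal K$ is $P$-closed.

By (3), the class $\mathcal K$ contains both $(t,j)$ and $(t+d,j)$ for some $t$ and $j$. This gives $x_j^t=x_j^{t+d}$, contradicting (12). The assertion for finite action spaces is proved.

### B. Compact Action Spaces

For integers $p>n$ and $k\geq1$, let $G_{p,k}$ be the set of $h\in\mathcal C$ for which $[T^h]$ has an orbit $(x^t)_{t\in\mathbb Z_p}$ contained in the ball $\mathcal B=\{x\in\mathbb{TP}^n\mid\|x\|_{\mathrm H}\leq k\}$, with mutual distances at least $1/k$. This set is closed, by compactness of $\mathcal B$. It suffices to show that its interior is empty.

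Fix $h\in\mathcal C$ and $\eta>0$. The map $(a,x)\mapsto T_i^a(x)$ is jointly continuous, being $1$-Lipschitz in $x$. So there are finite sets $A_i'\subset A_i$ such that each function $h_i(a)+T_i^a$ is within $\eta$, on $\mathcal B$, of one with $a\in A_i'$. By the finite case, there are numbers $\tilde h_i(a)$, within $\eta$ of $h_i(a)$, such that the operator
$$\tilde T_i=\min_{a\in A_i'}\big(\tilde h_i(a)+T_i^a\big)$$
has no period larger than $n$. For $a\in A_i$, define
$$h_i'(a)=\big(h_i(a)-\eta\big)\vee\max_{[x]\in\mathcal B}\big(\tilde T_i(x)-T_i^a(x)\big).$$
Then $h'\in\mathcal C$ and $\|h'-h\|\leq2\eta$. By definition, $T^{h'}\geq\tilde T$ on $\mathcal B$. The reverse inequality holds because $h_i'\leq\tilde h_i$ on $A_i'$. The two operators thus agree on $\mathcal B$, and $h'\notin G_{p,k}$. ∎

**Remark 9.** Let $p(n)$ be the largest integer that is a period of $g+T$ for a set of vectors $g$ of positive measure, for some Shapley operator $T$ on $\mathbb R^n$. For $n\geq5$, Corollary 4 and [3] give
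$$2^{n-2\sqrt n}\leq p(n)\leq\binom n{\lfloor n/2\rfloor}.$$
Condition (5) forces $|U||D|\geq n-1$, so the loss of order $\sqrt n$ in the exponent cannot be avoided by a better choice of these sets. We do not know whether this loss is necessary in general. Nor do we know whether periods exponential in $n$ can persist in turn-based deterministic games.
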